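# A Short Proof of the Taxation Principle for an Ex-Ante Constrained Player

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Tang (2022) characterize incentive compatibility for a player with one ex-ante constraint in terms of auto-bidding against a menu of prices. We give a short, self-contained proof under their assumptions: compact type and outcome spaces, and continuous payoff functions and interim rules. The multiplier is a slope read off a convex set in the plane, and its optimality for individual types is tested one false report at a time. We prove the "only if" direction as published. The "if" direction needs two provisos that the published statement omits: truthful reporting satisfies the constraint, and no report undercuts the menu. We prove it with these provisos and show that it is false without either one.

## 1 Introduction

An online advertiser takes part in far more auctions than she can inspect. She therefore states a requirement on her campaign as a whole, such as a budget or a minimum return on investment (ROI), and lets software bid for her. The software typically scores each opportunity by a fixed linear combination of its value and its effect on the requirement. This practice is called auto-bidding.

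A requirement of this kind is an *ex-ante* constraint, since it restricts only an average over the player's types. It ties the incentives of different types together: a lie that loses utility at one type may create room for a profitable lie at another. Ni and Tang (2022, Theorem 1) show that, for compact spaces and continuous data, a single pair of weights accounts for all such trades.

In this paper we give a simpler proof of their theorem. We choose the weights before looking at any individual type. Each strategy has a gain in utility and a gain in the constraint, and these pairs form a convex set in the plane, whose slope at the origin gives the weights. We then fix one report and consider the types that strictly prefer it to the truth under these weights. They form an open null set, which must miss the support of the type distribution. This handles all reports at once. One further short lemma is needed only to break ties when utility receives weight zero.

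Section 4 contains the proof, together with the two provisos needed for sufficiency and examples showing why they are needed. Section 5 derives the first-order condition and the payment identity under further assumptions, chiefly differentiability and, for the latter, linearity and full support.

## 2 Related works

The closest work is that of Ni and Tang (2022), and we know of no other proof of their general theorem. They introduce two families of sets of types, indexed by a candidate multiplier, and prove them measurable. They build deviations on these sets from finite open covers. They then locate the multiplier through a case analysis of the measures of the two families. Our proof uses none of these constructions. We keep two of their ideas: mixing two deviations so that their effects on the constraint cancel, and pricing an outcome by the cheapest report that yields it.

Obtaining multipliers from a convex set of attainable expectations is classical. It appears in the treatment of the Neyman–Pearson lemma by Dantzig and Wald (1951), and it underlies Lagrangian duality (Luenberger 1969). Our Lemma 1 is the planar case, proved directly. The usual next step would be to interchange maximization and expectation through a measurable selection theorem, and Lemma 2 makes that step unnecessary. A selection is needed only for ties. There we write one down by the standard device of minimizing one coordinate at a time.

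In advertising, duality yields optimal bids in particular auction models (Aggarwal, Badanidiyuru, and Mehta 2019; Balseiro, Kroer, and Kumar 2021). Balseiro et al. (2020) study incentive compatibility when budgets hold in expectation. For unconstrained players, see Hammond (1979) and Rochet (1985) for the taxation principle, and Rochet (1987) for the subgradient argument of Section 5.

## 3 Model

We use the model of Ni and Tang. The player's type $v$ is drawn from a Borel probability measure $\rho$ on $V\subseteq\mathbb R^d$. A report $w\in V$ yields the outcome $x(w)\in Q\subseteq\mathbb R^D$ and the payment $p(w)\in\mathbb R$. The player is described by functions $u,f:Q\times V\to\mathbb R$ and constants $c_1,c_2\in\{0,1\}$ and $C\in\mathbb R$.

**Assumption 1.** The sets $V,Q$ are compact, and the functions $u,f,x,p$ are continuous.

The player chooses a strategy $s$, which assigns a distribution over reports to each type, in order to maximize

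$$\mathbb E_{v,\,w\sim s(v)}[u(x(w),v)-c_1p(w)]\quad\text{subject to}\quad \mathbb E_{v,\,w\sim s(v)}[f(x(w),v)-c_2p(w)]\ge C.$$

Both expectations are required to exist. A strategy that meets the constraint is *feasible*. We use only that Borel maps $V\to V$ are strategies and that a lottery between two strategies is a strategy. The proof therefore also applies if strategies are restricted to finite lotteries over Borel maps.

We measure everything relative to truthful reporting. Define the continuous functions

$$a(v,w)=[u(x(w),v)-c_1p(w)]-[u(x(v),v)-c_1p(v)],$$
$$b(v,w)=[f(x(w),v)-c_2p(w)]-[f(x(v),v)-c_2p(v)].$$

The *gain* of a strategy $s$ is the pair $(A,B)=\mathbb E_{v,\,w\sim s(v)}[(a(v,w),b(v,w))]$. The *slack* of truthful reporting is

$$\sigma=\mathbb E_v[f(x(v),v)-c_2p(v)]-C.$$

Thus a strategy is feasible exactly when $B\ge-\sigma$, and the constraint binds under truthful reporting exactly when $\sigma=0$.

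**Definition 1.** The pair $(x,p)$ is *incentive compatible* if $\sigma\ge0$ and every feasible strategy has $A\le0$.

Let $S$ be the support of $\rho$, that is, the complement in $V$ of the union of all relatively open null sets. Since $V$ has a countable base, $\rho(S)=1$.

## 4 Auto-bidding and the taxation principle

Let $Q_x=x(V)$. For $\kappa\ge0$, call a function $p_x:Q_x\to\mathbb R$ a *$\kappa$-menu* if

$$p_x(x(v))=\kappa p(v)\quad\text{for almost every }v\in V,\tag{1}$$
$$p_x(x(w))\le\kappa p(w)\quad\text{for every }w\in V.\tag{2}$$

**Theorem 1.** *Under Assumption 1, $(x,p)$ is incentive compatible if and only if $\sigma\ge0$ and one or both of the following conditions hold.*

1. *We have $\sigma=0$, and there is a $c_2$-menu $p_x$ such that, for almost every $v$,*
$$x(v)\in\operatorname*{argmax}_{q\in Q_x}\,[f(q,v)-p_x(q)],$$
*and $a(v,w)\le0$ for every $w$ whose outcome $x(w)$ also attains this maximum.*

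2. *There are $r\ge0$ with $r\sigma=0$ and a $(c_1+rc_2)$-menu $p_x$ such that, for almost every $v$,*
$$x(v)\in\operatorname*{argmax}_{q\in Q_x}\,[u(q,v)+rf(q,v)-p_x(q)].$$

This is Theorem 1 of Ni and Tang with two provisos added, namely $\sigma\ge0$ and (2). The first appears in their Lemma 3, and the second holds for the prices they construct. Adding them strengthens the "only if" direction. Omitting either makes the "if" direction false, as we show after the proof.

We begin with three lemmas. Each assumes Assumption 1 and that $(x,p)$ is incentive compatible. The first finds the weights.

**Lemma 1.** *There is a pair $(\alpha,\beta)$, equal to $(0,1)$ or to $(1,r)$ with $r\ge0$, such that $\beta\sigma=0$ and every strategy has $\alpha A+\beta B\le0$.*

*Proof.* The set $K\subseteq\mathbb R^2$ of all gains is convex and contains the origin.

Suppose $\sigma>0$. For any $(A,B)\in K$ and small $\epsilon>0$, the point $\epsilon(A,B)$ is the gain of a feasible strategy. Hence $A\le0$, and we take $(1,0)$.

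Suppose $\sigma=0$. If $B\le0$ throughout $K$, take $(0,1)$. Otherwise put

$$r=\inf\{-A'/B':(A',B')\in K,\ B'>0\},$$

which is nonnegative by incentive compatibility. Let $(A,B)\in K$. If $B>0$, then $A+rB\le0$ by the definition of $r$. If $B\le0$, mix $(A,B)$ with any $(A',B')\in K$ having $B'>0$, in the proportions $B':(-B)$. The mixture has second coordinate zero, so its first coordinate is at most zero. That is, $A+(-A'/B')B\le0$. Letting $-A'/B'$ tend to $r$ gives $A+rB\le0$, so we take $(1,r)$. ∎

The second lemma passes from averages to individual types.

**Lemma 2.** *With these weights, $\alpha a(v,w)+\beta b(v,w)\le0$ for all $v\in S$ and $w\in V$.*

*Proof.* Fix $w$, and let $E$ be the relatively open set of all $v\in V$ with $\alpha a(v,w)+\beta b(v,w)>0$. Applying Lemma 1 to the strategy that reports $w$ on $E$ and the truth elsewhere gives

$$\int_E[\alpha a(v,w)+\beta b(v,w)]\,d\rho(v)\le0.$$

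The integrand is positive, so $\rho(E)=0$. An open null set is disjoint from $S$. ∎

The third lemma is used only for the tie rule in condition 1.

**Lemma 3.** *For almost every $v$, every $w$ with $b(v,w)\ge0$ has $a(v,w)\le0$.*

*Proof.* For an integer $n\ge1$, let $\Gamma=\{(v,w):a(v,w)\ge1/n,\ b(v,w)\ge0\}$, and let $E$ be its projection onto the first factor. Both sets are compact. It suffices to show that $\rho(E)=0$ for each $n$.

Let $L\subseteq\mathbb R^{k+1}$ be any compact set. The map $y\mapsto(y,\min\{t:(y,t)\in L\})$ lifts the projection of $L$ in $\mathbb R^k$ back into $L$. It is Borel, because the set where the minimum is at most $c$ is the projection of the compact set $L\cap\{t\le c\}$. Composing $d$ such lifts gives a Borel map $v\mapsto(v,h(v))$ from $E$ into $\Gamma$.

The strategy that reports $h(v)$ on $E$ and the truth elsewhere has $B\ge0\ge-\sigma$ and $A\ge\rho(E)/n$. Hence $\rho(E)=0$. ∎

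It remains to translate between reports and prices.

*Proof of Theorem 1.* Associate the weights $(\alpha,\beta)=(0,1)$ with condition 1 and $(\alpha,\beta)=(1,r)$ with condition 2. Put $\phi=\alpha u+\beta f$ and $\kappa=\alpha c_1+\beta c_2\ge0$. Both conditions then say that $x(v)$ maximizes $\phi(\cdot,v)-p_x$ for a $\kappa$-menu $p_x$, and

$$\alpha a(v,w)+\beta b(v,w)=[\phi(x(w),v)-\kappa p(w)]-[\phi(x(v),v)-\kappa p(v)].$$

**Sufficiency.** For almost every $v$ and every $w$, we use (2), the maximizing property and (1), in that order, to get

$$\phi(x(w),v)-\kappa p(w)\le\phi(x(w),v)-p_x(x(w))\le\phi(x(v),v)-p_x(x(v))=\phi(x(v),v)-\kappa p(v).\tag{3}$$

So $\alpha a(v,w)+\beta b(v,w)\le0$. Consider any feasible strategy. Under condition 2, it has $A\le-rB\le r\sigma=0$. Under condition 1, it has $B\ge0$ while $b(v,w)\le0$ almost surely, so $b(v,w)=0$ almost surely. Then (3) holds with equality, and the tie rule gives $a(v,w)\le0$ almost surely. Again $A\le0$.

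**Necessity.** We have $\sigma\ge0$ by definition. Take the weights of Lemma 1, which satisfy $\beta\sigma=0$. For $q\in Q_x$, let $w_q$ minimize $p$ on the compact set $x^{-1}(q)$, and put $p_x(q)=\kappa p(w_q)$. Then (2) holds. For $v\in S$ and $q\in Q_x$, Lemma 2 with $w=w_q$, followed by (2), gives

$$\phi(q,v)-p_x(q)\le\phi(x(v),v)-\kappa p(v)\le\phi(x(v),v)-p_x(x(v)).\tag{4}$$

Thus $x(v)$ is a maximizer, and taking $q=x(v)$ gives (1). If $\alpha=1$, this is condition 2.

If $\alpha=0$, we must also check the tie rule. Let $v\in S$ satisfy the conclusion of Lemma 3, and suppose $q=x(w)$ attains the maximum. Then (4) holds with equality, so $b(v,w_q)=0$ and hence $a(v,w_q)\le0$. The report $w$ has the same outcome as $w_q$ and costs at least as much. Therefore $a(v,w)\le a(v,w_q)\le0$. ∎

**Why the provisos are needed.** Take $V=Q=\{0\}$, $u=f=p=0$ and $C=1$. Condition 2 holds with $r=0$ and $p_x=0$, but truthful reporting is infeasible. So $\sigma\ge0$ cannot be omitted.

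Nor can (2) be omitted from either condition. Both examples below have $C=0$ and $\sigma=0$.

- Let $V=\{0,1\}$, with $\rho$ concentrated at $0$. Let $Q=\{0\}$, $u=f=0$, $c_1=1$, $c_2=0$ and $p(v)=1-v$. With $r=0$ and $p_x=1$, all of condition 2 except (2) holds. Yet reporting $1$ is feasible and saves the payment.
- Let $V=Q=[0,1]$, with $\rho$ uniform. Let $x(v)=v$, $p=0$, $u(q,v)=-q$ and $f(q,v)=-q(q-v)^2$. Put $p_x(0)=1$, and $p_x=0$ elsewhere. For $v>0$, the unique maximizer of $f(\cdot,v)-p_x$ is $v$, so all of condition 1 except (2) holds. Yet always reporting $0$ is feasible and raises utility from $-1/2$ to $0$.

## 5 Differential properties and the payment identity

Lemma 2 also shortens the later arguments of Ni and Tang. Suppose that, for each interior point $v$ of $V$, the functions $a(v,\cdot)$ and $b(v,\cdot)$ are differentiable at $v$. Call their gradients $\hat u(v)$ and $\hat f(v)$. The following statement contains their Theorem 2.

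**Corollary 1.** *Under Assumption 1 and this differentiability assumption, if $(x,p)$ is incentive compatible, then the weights of Lemma 1 satisfy $\alpha\hat u(v)+\beta\hat f(v)=0$ at every $v\in S$ that is interior to $V$.*

*Proof.* By Lemma 2, the function $\alpha a(v,\cdot)+\beta b(v,\cdot)$ attains its maximum value $0$ at $v$. ∎

Now suppose also that $u(q,v)=u^*(q)\cdot v$ and $f(q,v)=f^*(q)\cdot v$ with $u^*,f^*$ continuous, that $S=V$, and that $\hat f$ is nonzero at some interior point. Given $r\ge0$, put

$$y(v)=u^*(x(v))+rf^*(x(v)),\qquad \tilde U(v)=y(v)\cdot v-(c_1+rc_2)p(v).$$

We obtain the following form of their Theorem 3.

**Corollary 2.** *Under Assumption 1 and all the assumptions of this section, $(x,p)$ is incentive compatible if and only if $\sigma\ge0$ and, for some $r\ge0$ with $r\sigma=0$,*

$$\tilde U(v)\ge\tilde U(w)+y(w)\cdot(v-w)\quad\text{for all }v,w\in V.\tag{5}$$

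*If $V$ is convex, then (5) holds exactly when $\tilde U$ is convex and $\nabla\tilde U=y$, with derivatives taken within $V$.*

*Proof.* Since $a(v,w)+rb(v,w)=\tilde U(w)+y(w)\cdot(v-w)-\tilde U(v)$, inequality (5) says that $a+rb\le0$ everywhere. It is necessary by Lemma 2, because Corollary 1 excludes the weights $(0,1)$. It is sufficient because it gives $A\le-rB\le r\sigma=0$ for every feasible strategy.

Let $V$ be convex. Under (5), $\tilde U$ is a maximum of affine functions and hence convex. Applying (5) in both directions, and using the continuity of $y$, gives

$$0\le\tilde U(v)-\tilde U(w)-y(w)\cdot(v-w)\le(y(v)-y(w))\cdot(v-w)=o(|v-w|)$$

as $v\to w$. So $\nabla\tilde U=y$. Conversely, a differentiable convex function lies above its tangent planes. ∎
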